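\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\un}{{\bf 1}}

\title[Detecting freeness from spectral distributions]{Detecting freeness from spectral distributions of self-adjoint polynomials of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two orthogonal projections with given traces are free as soon as their sum has the spectral distribution predicted by freeness. We prove that this case is exceptional. Given an integer $d$ and two non trivial tracial von Neumann algebras, not both two-dimensional, we put them in a non free position in which $a+b$ is distributed exactly as in the free product, for all self-adjoint $d\times d$ matrices $a$ over the first algebra and $b$ over the second. The same can be achieved simultaneously for all self-adjoint polynomials of degree at most $d$ in at most $d$ elements of the two algebras. The construction adds a polynomial identity of matrices to the $R$-transform of a semicircular system. For such a system, we find exactly which moments are determined by the spectral distributions of linear pencils of size $d$. In the opposite direction, pencils of size three determine the joint distribution of almost every tuple of Hermitian matrices, and of a Baire generic tuple of self-adjoint contractions. For pairs, the size three is optimal in the latter statement.
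\end{abstract}

\maketitle

\section{Introduction}
Let $(\mathcal{M},\tau)$ be a tracial von Neumann algebra, that is, a von Neumann algebra with a faithful normal tracial state, and let $P,Q\in\mathcal{M}$ be orthogonal projections. Demni and Hamdi (\cite{DH}) expressed the moments of several polynomials in $\{P,Q\}$ through those of the angle operator $PQP$, whatever the relative position of $P$ and $Q$. Their Theorem 1 may be written
\begin{equation}\label{DH}
2\tau[(PQP)^j]=\tau[(P+Q-\un)^{2j}]+\tau(P+Q-\un),\qquad j\geq 1
\end{equation}
(see \cite{Hal} for the underlying geometry). Now the trace of any non empty word in $\{P,Q\}$ is one of $\tau(P)$, $\tau(Q)$, $\tau[(PQP)^j]$. Hence, once $\tau(P)$ and $\tau(Q)$ are known, one spectral distribution determines the whole joint distribution. In particular, $P$ and $Q$ are free if and only if $P+Q$ is distributed as the free convolution of their Bernoulli distributions.

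For which other variables can freeness be recognised from spectral distributions? This is how freeness is often tested in practice: the eigenvalues of a sum are compared with a free convolution (see \cite{CVE} for random matrices and \cite{CFJ} for quantum chaos). One may refine the test by adding the product, the commutator, or all polynomials up to a given degree. By linearisation (\cite{HT}), any such test is covered by the spectral distributions of the pencils
\begin{equation}\label{Pencil}
A_0\otimes\un+A_1\otimes x_1+\dots+A_n\otimes x_n,\qquad A_j=A_j^{\star}\in M_d(\C),
\end{equation}
of some fixed size $d$.

Collins and Dykema (\cite{CD}, Theorem 2.1) proved that the pencils of all sizes together determine the joint distribution of $x=(x_1,\dots,x_n)$. They asked how far the set of coefficients can be reduced, and showed by counting dimensions that, for fixed $d$, the moments of \eqref{Pencil} do not linearly span all joint moments (\cite{CD}, Proposition 2.12). This does not tell whether a given distribution is determined, because positivity may supply the missing information. For instance, a trace on a free group which takes non negative values on the group is the regular one as soon as the sum of the generators and their inverses has Kesten's distribution. For $d=1$, there are non free semicircular variables all of whose linear combinations are semicircular (\cite{BDE}; see also \cite{LS}, Proposition 7.2). We know of no earlier example of a non free tuple which passes the test \eqref{Pencil} for some $d\geq2$.

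In this paper, we answer the question for all bounded variables. \emph{Given $n\geq2$ compactly supported marginals, none of them a Dirac mass, freeness is characterised by the spectral distributions of the self-adjoint polynomials of some bounded degree if and only if $n=2$ and both marginals are supported on two points.} This follows from our main result, Theorem \ref{Main}, which deals with two arbitrary tracial von Neumann algebras $\mathcal{A},\mathcal{B}$ such that $\dim\mathcal{A}\geq3$ and $\dim\mathcal{B}\geq2$. Writing $\mu_a$ for the spectral distribution of $a$, it provides for instance a position in which $\mathcal{A}$ and $\mathcal{B}$ are not free, although
\begin{equation*}
\mu_{a+b}=\mu_a\boxplus\mu_b,\qquad \mu_{a^{1/2}ba^{1/2}}=\mu_a\boxtimes\mu_b
\end{equation*}
for all self-adjoint, respectively positive, $a\in\mathcal{A}$ and $b\in\mathcal{B}$. The equalities are exact, and they can be imposed on matrices of any fixed size over $\mathcal{A}$ and $\mathcal{B}$.

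The proof has three steps. Firstly, two tuples give the same distributions to the pencils \eqref{Pencil} exactly when their $R$-transforms differ by polynomial identities of $M_d(\C)$. Secondly, every small polynomial perturbation of the $R$-transform of a semicircular system which has the necessary symmetries is again an $R$-transform. In one variable, this is due to Bercovici and Voiculescu (\cite{BV}). These two facts show that the pencils of size $d$ determine no moment of a semicircular system beyond those which they determine linearly (Theorem \ref{Semi}). With at least $2d+1$ variables, the first undetermined moment has order exactly $2d+1$. Thirdly, we rotate $\mathcal{A}$ and $\mathcal{B}$ by unitaries built from a deformed semicircular system. This step needs an identity in $(\dim\mathcal{A}-1)(\dim\mathcal{B}-1)$ variables at most, and it breaks down for two projections because there is no identity in one variable.

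This lack of rigidity is not the typical behaviour. We show in Theorem \ref{Generic} that pencils of size three determine a Baire generic joint distribution of self-adjoint contractions, as well as that of almost every tuple of Hermitian matrices. Thus $n\geq2$ independent GUE matrices are almost surely determined by $3\times3$ pencils in every dimension, whereas no fixed size determines their limit.

Section 2 relates spectra of pencils to polynomial identities. In Section 3, we deform semicircular systems and show that small deformations still generate a free group factor. Section 4 contains the main theorem and its consequences for groups and for large matrices. Generic distributions are treated in Section 5.

\section{Relating spectra of pencils to polynomial identities}
All tuples below consist of self-adjoint elements of tracial von Neumann algebras. Matrices over such an algebra carry the normalised trace, and we write $E=\mathrm{id}\otimes\tau$. Two $n$-tuples $x,y$ are \emph{$d$-isospectral}, written $x\sim_d y$, if every pencil \eqref{Pencil} has the same spectral distribution for $x$ and for $y$.

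Let $\mathcal{P}=\C\langle X_1,\dots,X_n\rangle$, with $X_j^{\star}=X_j$. The coefficient of a word $w$ in a polynomial or a formal series $f$ is denoted by $f[w]$. We call $f$ \emph{cyclic} if $f[vw]=f[wv]$ for all words $v,w$. The moment series and the $R$-transform of $x$ are
\begin{equation*}
M_x=\sum_{w\neq1}\tau[w(x)]\,w,\qquad R_x=\sum_{k\geq1}\sum_{j_1,\dots,j_k}\kappa_k(x_{j_1},\dots,x_{j_k})X_{j_1}\cdots X_{j_k},
\end{equation*}
where the $\kappa_k$ are the free cumulants (\cite{NS}). Both series are cyclic and self-adjoint, and their coefficients grow at most exponentially.

Let $I_d$ be the space of series all of whose homogeneous components vanish on $M_d(\C)^n$. It is stable under $\star$ and decreases with $d$. By the Amitsur--Levitzki theorem (\cite{AL}), $I_d$ contains no non zero polynomial of degree less than $2d$, while the standard polynomial
\begin{equation*}
S_r=\sum_{\sigma\in\mathfrak{S}_r}\operatorname{sgn}(\sigma)X_{\sigma(1)}\cdots X_{\sigma(r)}
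\end{equation*}
vanishes on $M_d(\C)^r$ for $r\geq2d$. We shall use repeatedly that, for $g$ cyclic and homogeneous of degree $k\geq1$,
\begin{equation}\label{Trace}
\Tr g(A)=0\ \text{ for all Hermitian }A\in M_d(\C)^n\quad\Longleftrightarrow\quad g\in I_d.
\end{equation}
Indeed, the left-hand side extends to all $A\in M_d(\C)^n$, since $\Tr g(A)$ is a polynomial in the entries. Write $g=\sum_jX_jg_j$. By cyclicity, the derivative of $\Tr g(A)$ with respect to $A_j$ in the direction $H$ is $k\Tr[Hg_j(A)]$. Hence $g_j\in I_d$ for every $j$, and $g\in I_d$. The converse is clear. Note that this argument also gives $g=0$ when $k\leq2d$.

\begin{pro}\label{Equiv}
For two $n$-tuples $x,y$, the following are equivalent:
\begin{itemize}
\item[(a)] $x\sim_d y$;
\item[(b)] $M_x-M_y\in I_d$;
\item[(c)] $R_x-R_y\in I_d$;
\item[(d)] for every tracial von Neumann algebra $\mathcal{C}$, all $c\in M_d(\mathcal{C})$, $A_1,\dots,A_n\in M_d(\C)$ and $k\geq0$,
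\begin{equation*}
E\Big[\Big(c+\sum_jA_j\otimes x_j\Big)^k\Big]=E\Big[\Big(c+\sum_jA_j\otimes y_j\Big)^k\Big],
\end{equation*}
where $x$ and $y$ are each taken free from $\mathcal{C}$.
\end{itemize}
\end{pro}
\begin{proof}
Set $T=c+\sum_jA_j\otimes x_j$ and $\Gamma=\sum_{k\geq0}E[T^k]z^k$. For matrices $T_1,\dots,T_r$, let $K_r(T_1,\dots,T_r)$ be the scalar matrix whose $(p,q)$ entry is
\begin{equation*}
\sum_{i_1,\dots,i_{r-1}}\kappa_r\big((T_1)_{pi_1},(T_2)_{i_1i_2},\dots,(T_r)_{i_{r-1}q}\big).
\end{equation*}
Apply the moment-cumulant formula to the entries of $T^k$, and sort the partitions according to the block containing $1$. This gives $\Gamma=1+\sum_{r\geq1}z^rK_r(T\Gamma,\dots,T\Gamma)$. Since mixed cumulants of $\mathcal{C}$ and $x$ vanish,
\begin{equation}\label{Func}
\Gamma=1+\sum_{r\geq1}z^rK_r(c\Gamma,\dots,c\Gamma)+R_x(zA_1\Gamma,\dots,zA_n\Gamma).
\end{equation}
This equation determines the coefficients of $\Gamma$ recursively. Identities of $M_d(\C)$ hold in $M_d(\C[[z]])$, so under (c) the equation is the same for $x$ and for $y$. Thus (c) implies (d). Taking $\mathcal{C}=\C$ shows that (d) implies (a). Taking $A_0=0$ in \eqref{Pencil} and using \eqref{Trace} shows that (a) implies (b).

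Finally, assume (b). For $A$ near $0$ in $M_d(\C)^n$, equation \eqref{Func} with $c=0$ reads $M_x(A)=R_x(\Phi(A))$, where $\Phi(A)_j=A_j(1+M_x(A))$. The map $\Phi$ is the same for $x$ and $y$, and its differential at $0$ is the identity. Hence $R_x=R_y$ on a neighbourhood of $0$ in $M_d(\C)^n$, which is (c).
\end{proof}

We now pass from pencils to more general expressions, by the usual realisation of rational series (\cite{Sch}). Fix $\mathcal{C}$ and $p\geq1$, and call \emph{affine} a matrix $c+\sum_jA_j\otimes X_j$ with $c\in M_p(\mathcal{C})$ and $A_j\in M_p(\C)$. An \emph{expression} is built from affine matrices by sums, products and inversions $F\mapsto(\un-zF)^{-1}$, where $z$ is one of finitely many commuting formal parameters. Its \emph{size} is obtained by counting $2p$ for each occurrence of an affine matrix and $p$ for each inversion.

\begin{cor}\label{Lin}
Let $x\sim_D y$, both tuples being free from $\mathcal{C}$. If $F$ is an expression of size at most $D$, then $E[F(x)]=E[F(y)]$ as formal series in the parameters.
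\end{cor}
\begin{proof}
We claim that $F=B(\un-T)^{-1}C$, where $B,C$ are rectangular scalar matrices and $T$ is an affine matrix whose order is the size of $F$. Here $B,C,T$ depend polynomially on the parameters, and $T$ is strictly upper triangular when the parameters vanish. For an affine matrix $F$, a sum $F_1+F_2$ and a product $F_1F_2$, take respectively
\begin{equation*}
T=\begin{pmatrix}0&F\\0&0\end{pmatrix},\qquad
T=\begin{pmatrix}T_1&0\\0&T_2\end{pmatrix},\qquad
T=\begin{pmatrix}T_1&C_1B_2\\0&T_2\end{pmatrix}.
\end{equation*}
For an inversion, use $(\un-zF)^{-1}=\un+zB(\un-T-zCB)^{-1}C$, the summand $\un$ being realised by a zero block of order $p$. This proves the claim. The series $\sum_kT^k$ converges formally, and Proposition \ref{Equiv}(d) gives $E[T(x)^k]=E[T(y)^k]$ for all $k$ and all values of the parameters.
\end{proof}

In particular, taking $F=(\un-zf)^{-1}$, we see that for $D$ large enough in terms of $n$ and $k$, two $D$-isospectral tuples give the same spectral distribution to every self-adjoint $f\in\mathcal{P}$ of degree at most $k$.

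\section{Isospectral deformations of a semicircular system}
Let $s=(s_1,\dots,s_n)$ be a standard free semicircular system, so that $R_s=\sum_jX_j^2$. Proposition \ref{Equiv} suggests adding an element of $I_d$ to $R_s$. The issue is then positivity. For $\rho>0$, set
\begin{equation*}
|f|_\rho=\sum_w|f[w]|\,\rho^{|w|}.
\end{equation*}

\begin{pro}\label{Pos}
Let $\phi\in\mathcal{P}$ be cyclic and self-adjoint, with no term of degree less than two. If $|\phi|_2\leq1$, then there is a tuple $s^\phi$ whose $R$-transform is $\sum_jX_j^2+\phi$.
\end{pro}
\begin{proof}
Let $\mu$ be the unital linear functional on $\mathcal{P}$ whose free cumulants are the coefficients of $R=\sum_jX_j^2+\phi$. The set of non crossing partitions is invariant under rotation and reflection, so $\mu$ is tracial and $\mu(f^{\star})=\overline{\mu(f)}$. Set $\langle f,g\rangle=\mu(f^{\star}g)$ and $q(f)=\langle f,f\rangle$. Define linear maps on $\mathcal{P}$ by their action on words $g$:
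\begin{equation*}
\delta_jg=\sum_{g=g'X_jg''}\mu(g')g'',\qquad \delta_w=\delta_{j_r}\cdots\delta_{j_1}\quad\text{for }w=X_{j_1}\cdots X_{j_r}.
\end{equation*}
Thus $\delta_wg$ is the sum of $\mu(g_0)\cdots\mu(g_{r-1})g_r$ over all factorisations $g=g_0X_{j_1}g_1\cdots X_{j_r}g_r$. We claim that
\begin{equation}\label{Inner}
\langle f,g\rangle=\overline{\mu(f)}\mu(g)+\sum_{v,w\neq1}R[v^{\star}w]\,\langle\delta_vf,\delta_wg\rangle.
\end{equation}
We may assume that $f,g$ are words, and expand $\mu(f^{\star}g)$ over non crossing partitions. Those in which no block meets both $f^{\star}$ and $g$ give the first term. In any other partition, the blocks meeting both words are nested. The innermost one spells a word $v^{\star}w$, with $v=X_{i_1}\cdots X_{i_l}$ and $w$ as above, and it splits $f^{\star}g$ as
\begin{equation*}
f_l^{\star}X_{i_l}\cdots f_1^{\star}X_{i_1}f_0^{\star}\;g_0X_{j_1}g_1\cdots X_{j_r}g_r.
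\end{equation*}
The other blocks form arbitrary non crossing partitions of each of $f_0^{\star},\dots,f_{l-1}^{\star}$, of each of $g_0,\dots,g_{r-1}$, and of the concatenation $f_l^{\star}g_r$. Summing over them proves \eqref{Inner}.

Next, we prove by induction on the degree of $f$ that
\begin{equation}\label{Ineq}
0\leq\sum_jq(\delta_jf)\leq2q(f).
\end{equation}
This is clear for constants. Assume it in degrees less than $\deg f$. On those polynomials $q$ is non negative, and the Cauchy--Schwarz inequality is available. The maps $\delta_j$ lower the degree, so $\Sigma:=\sum_jq(\delta_jf)$ is non negative and $q(\delta_vf)\leq2^{|v|-1}\Sigma$ for $v\neq1$. A word $u$ has $|u|-1$ factorisations $v^{\star}w$, and $k-1\leq2^{k/2}$ for all $k$. Therefore \eqref{Inner} gives
\begin{equation*}
q(f)\geq\Sigma-\sum_u|\phi[u]|\,(|u|-1)2^{|u|/2-1}\,\Sigma\geq\Big(1-\frac{|\phi|_2}{2}\Big)\Sigma\geq\frac{\Sigma}{2}.
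\end{equation*}
This proves \eqref{Ineq}, and $\mu$ is positive.

All cumulants have modulus at most $2$, so $|\mu(w)|\leq8^{|w|}$. Iterating the Cauchy--Schwarz inequality gives $q(X_jf)\leq q(f)^{1-2^{-k}}q(X_j^{2^k}f)^{2^{-k}}$, and letting $k\to\infty$ yields $q(X_jf)\leq64\,q(f)$. The GNS construction thus produces bounded self-adjoint operators. The vector state is tracial, hence faithful, on the von Neumann algebra they generate.
\end{proof}

\begin{rem}
The one-variable results of \cite{BV} and \cite{CG} rest on complex analysis. Formula \eqref{Inner} may be seen as a recursive version of the diagram formula for products of two free Appell polynomials (\cite{Ans}).
\end{rem}

Let $V_{d,m}$ be the real vector space of cyclic self-adjoint polynomials of degree at most $m$ which belong to $I_d$. The two propositions describe, up to any given order, the moments of the tuples which are $d$-isospectral and close to $s$.

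\begin{teo}\label{Semi}
Let $n\geq2$ and $d,m\geq1$.
\begin{itemize}
\item[(i)] As $x$ runs over the tuples with $x\sim_ds$, the truncation of $M_x-M_s$ at degree $m$ runs over a neighbourhood of $0$ in $V_{d,m}$.
\item[(ii)] A polynomial $f\in\mathcal{P}$ satisfies $\tau[f(x)]=\tau[f(s)]$ for all $x\sim_ds$ if and only if it is a linear combination of commutators and of the polynomials
\begin{equation}\label{Span}
(\Tr\otimes\mathrm{id})\Big[\Big(\sum_jA_j\otimes X_j\Big)^k\Big],\qquad k\geq0,\quad A_j\in M_d(\C).
\end{equation}
\item[(iii)] If $x\sim_ds$, the moments of $x$ and $s$ agree up to order $2d$. If $n\geq2d+1$, there is $x\sim_ds$ with $\tau(x_1x_2\cdots x_{2d+1})\neq0$.
\end{itemize}
\end{teo}
\begin{proof}
By Proposition \ref{Equiv}, the truncation always lies in $V_{d,m}$. For small $\phi\in V_{d,m}$, the tuple $s^\phi$ exists and $s^\phi\sim_ds$. Let $\Theta(\phi)\in V_{d,m}$ be the corresponding truncation. The map $\Theta$ is polynomial and $\Theta(0)=0$. By the moment-cumulant formula, the component of degree $k$ of $\Theta(\phi)-\phi$ depends only on the components of $\phi$ of degree less than $k$. So the differential of $\Theta$ at $0$ is injective, and (i) follows from the inverse function theorem.

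In (ii), sufficiency follows from Proposition \ref{Equiv}(d). For necessity, take $m\geq\deg f$ and pair polynomials of degree at most $m$ by $(g,f)\mapsto\sum_wg[w]f[w]$. By \eqref{Trace}, the annihilator of the commutators of words and of the polynomials \eqref{Span}, in degrees at most $m$, is $V_{d,m}+iV_{d,m}$. By (i), $f$ is annihilated by this space, and we conclude by duality.

The first claim of (iii) was observed after \eqref{Trace}. For the second, $S_{2d+1}$ is cyclic because a cycle of odd length is an even permutation, and $S_{2d+1}^{\star}=(-1)^dS_{2d+1}$. For small real $\varepsilon\neq0$, take $\phi=\varepsilon i^dS_{2d+1}$ and $x=s^\phi$. Then $x\sim_ds$ and $\tau(x_1\cdots x_{2d+1})=\varepsilon i^d$.
\end{proof}

\subsection{The von Neumann algebra of a deformed system}
This paragraph is needed only for the matrix models of Corollary \ref{Mat}. Let $\mathcal{P}_\rho$ be the Banach algebra of series with $|f|_\rho<\infty$. For a word $g$, set
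\begin{equation*}
\partial_jg=\sum_{g=g'X_jg''}g'\otimes g'',\qquad \mathcal{D}_jg=\sum_{g=g'X_jg''}g''g'.
\end{equation*}
The conjugate variables of a tuple $x$ with distribution $\mu$ are the vectors $\xi_j\in L^2(W^{\star}(x))$ such that $\tau[\xi_jg(x)]=(\mu\otimes\mu)(\partial_jg)$ for all $g\in\mathcal{P}$ (\cite{Voi2}). We use the transport theorem of Guionnet and Shlyakhtenko (\cite{GS}, Theorem 1.1) in the following form. Fix $\rho$ large enough. If $\|x_j\|\leq2$ and $\xi_j=(\mathcal{D}_jV)(x)$ for all $j$, where $V\in\mathcal{P}_\rho$ is self-adjoint and close enough to $\frac12\sum_jX_j^2$, then $x$ has the joint distribution of a tuple generating $W^{\star}(s)$.

\begin{pro}\label{Factor}
Let $\phi\in I_1$ be a cyclic self-adjoint polynomial. For small real $\varepsilon$, the tuple $s^{\varepsilon\phi}$ has the joint distribution of a tuple generating $W^{\star}(s)\cong L(\mathbb{F}_n)$.
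\end{pro}
\begin{proof}
Let $x=s^{\varepsilon\phi}$, keep the notation of the proof of Proposition \ref{Pos}, and fix a large $\rho\geq20$. Since $x\sim_1s$, we have $\|x_j\|=2$ and $|\mu(w)|\leq2^{|w|}$. Consequently,
\begin{equation}\label{Upper}
\sum_j|\delta_jf|_\rho\leq\frac{|f|_\rho}{\rho-2}.
\end{equation}
By \eqref{Ineq}, $\delta_j$ also defines an operator of norm at most $\sqrt2$ on $L^2(W^{\star}(x))$. The evaluation map $f\mapsto f(x)$ on $\mathcal{P}_\rho$ intertwines the two actions.

We first show that the conjugate variables are power series. They exist and are given by $\xi_j=\delta_j^{\star}\un$, since $\mu\circ\delta_j=(\mu\otimes\mu)\circ\partial_j$ is a Hermitian functional. The Leibniz rule applied to $\partial_j(gf^{\star})$ gives
\begin{equation}\label{Adj}
\delta_j^{\star}f(x)=\xi_jf(x)-(\delta_jf)(x)
\end{equation}
for $f\in\mathcal{P}$, hence for $f\in\mathcal{P}_\rho$. Moreover, \eqref{Inner} with $f=X_j$ reads
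\begin{equation}\label{Xi}
\xi_j=x_j-\varepsilon\sum_{r,\,j_1,\dots,j_r}\overline{\phi[X_jX_{j_1}\cdots X_{j_r}]}\;\delta_{j_1}^{\star}\cdots\delta_{j_r}^{\star}\un.
\end{equation}
Consider the following equation for $\eta\in\mathcal{P}_\rho^n$, where each $\eta_j$ acts by left multiplication:
\begin{equation}\label{Eta}
\eta_j=X_j-\varepsilon\sum_{r,\,j_1,\dots,j_r}\overline{\phi[X_jX_{j_1}\cdots X_{j_r}]}\;(\eta_{j_1}-\delta_{j_1})\cdots(\eta_{j_r}-\delta_{j_r})1.
\end{equation}
The sum is finite. By \eqref{Upper}, it is bounded and Lipschitz on the ball $\max_j|\eta_j-X_j|_\rho\leq1$, uniformly in $\varepsilon$. The contraction principle gives a solution with $|\eta_j-X_j|_\rho=O(\varepsilon)$. By \eqref{Adj}, the difference between corresponding products in \eqref{Xi} and in \eqref{Eta} evaluated at $x$ is
\begin{equation*}
\sum_{l=1}^r\delta_{j_1}^{\star}\cdots\delta_{j_{l-1}}^{\star}\big[(\xi_{j_l}-\eta_{j_l}(x))\,g_l(x)\big],\qquad g_l=(\eta_{j_{l+1}}-\delta_{j_{l+1}})\cdots(\eta_{j_r}-\delta_{j_r})1.
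\end{equation*}
As $\|g_l(x)\|\leq|g_l|_\rho=O(1)$, the number $\max_j\|\xi_j-\eta_j(x)\|_{2}$ is at most $O(\varepsilon)$ times itself. So $\xi_j=\eta_j(x)$ for small $\varepsilon$.

Next, evaluation at $x$ is injective on $\mathcal{P}_\rho$ (compare \cite{Dab}). Suppose that $f(x)=0$, and write $f=f[1]+f_+$. Then $|f[1]|=|\mu(f_+)|\leq|f_+|_{10}/5$. Separating the terms with $g'=1$ in the definition of $\delta_j$, we get
\begin{equation*}
\sum_j|\delta_jf|_{10}\geq\Big(\frac1{10}-\frac1{40}\Big)|f_+|_{10}\geq\frac{|f|_{10}}{16}.
\end{equation*}
All the series $\delta_wf$ vanish at $x$ as well. Iterating and using \eqref{Upper}, we obtain
\begin{equation*}
16^{-k}|f|_{10}\leq\sum_{|w|=k}|\delta_wf|_{10}\leq18^{-k}|f|_\rho
\end{equation*}
for all $k$. Hence $f=0$.

Finally, for every word $g$, the sum $\sum_j(\mu\otimes\mu)(\partial_j[X_j,g])$ telescopes to zero by traciality. Thus $\sum_j[\xi_j,x_j]=0$. By injectivity, $\eta_j^{\star}=\eta_j$ and $\sum_jX_j\eta_j=\sum_j\eta_jX_j$. This common value $G$ is therefore self-adjoint and cyclic. The series $V=\sum_wG[w]w/|w|$ is self-adjoint and satisfies $\mathcal{D}_jV=\eta_j$ and $|V-\frac12\sum_jX_j^2|_\rho=O(\varepsilon)$, so the transport theorem applies.
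\end{proof}

\section{Beyond two projections}
Let $\mathcal{A},\mathcal{B}$ be tracial von Neumann algebras. A \emph{coupling} is a pair of unital trace preserving embeddings of $\mathcal{A}$ and $\mathcal{B}$ into one tracial von Neumann algebra. Its \emph{joint distribution} is the trace it induces on the algebraic free product of $\mathcal{A}$ and $\mathcal{B}$. A \emph{polynomial of complexity at most $d$} is a $d\times d$ matrix over this algebraic free product which is a sum of at most $d$ products, each having at most $d$ factors taken from $M_d(\mathcal{A})\cup M_d(\mathcal{B})$. A scalar polynomial $f$ is identified with $\operatorname{diag}(f,\dots,f)$. Our main result is the following dichotomy.

\begin{teo}\label{Main}
Assume that $\mathcal{A}\neq\C$ and $\mathcal{B}\neq\C$.
\begin{itemize}
\item[(i)] If $\dim\mathcal{A}=\dim\mathcal{B}=2$, let $P\in\mathcal{A}$ and $Q\in\mathcal{B}$ be non trivial projections. A coupling is free as soon as $P+Q$ has the same spectral distribution as in the free product.
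\item[(ii)] In all other cases, for every $d\geq1$ there is a non free coupling in which every self-adjoint polynomial of complexity at most $d$ has the same spectral distribution as in the free product. The joint distributions having these spectral distributions form an infinite-dimensional convex set.
\end{itemize}
\end{teo}

We need two lemmas. The first one provides cyclic identities in only two variables. Their existence also follows from \eqref{Trace} and the dimension count of \cite{CD}.

\begin{lem}\label{Two}
For every $D$, there are non zero homogeneous cyclic self-adjoint polynomials $\psi(X_1,X_2)\in I_D$ of arbitrarily large degree.
\end{lem}
\begin{proof}
Let $r>2D$ be odd. The polynomial $f=S_r(X_1X_2,X_1^2X_2,\dots,X_1^rX_2)$ is homogeneous and belongs to $I_D$. Let $g$ be obtained from $f$ by replacing each word by the sum of its rotations. Then $\Tr g(A)$ is a multiple of $\Tr f(A)=0$, so $g\in I_D$ by \eqref{Trace}. The words of $f$ which are rotations of $X_1X_2X_1^2X_2\cdots X_1^rX_2$ correspond to the powers of an $r$-cycle, and all have coefficient $+1$. Hence $g\neq0$, and one of $g+g^{\star}$, $i(g-g^{\star})$ is suitable.
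\end{proof}

Assume now that $\dim\mathcal{A}\geq3$ and $\dim\mathcal{B}\geq2$. Choose centred self-adjoint elements $a_1,a_2\in\mathcal{A}$ and $b\in\mathcal{B}$ such that
\begin{equation*}
\tau(a_1^2)=\tau(a_2^2)=\tau(b^2)=1,\qquad\tau(a_1a_2)=0.
\end{equation*}
Let $\psi$ be given by Lemma \ref{Two}, let $m$ be its degree, and set
\begin{equation*}
\phi=\psi(X_1X_3,X_2X_3)+\psi(X_3X_1,X_3X_2).
\end{equation*}
This polynomial is cyclic and self-adjoint, and it belongs to $I_D$. Its words have length $2m$, and their letters alternate between $\{X_1,X_2\}$ and $X_3$. Fix a small $\varepsilon>0$, and take $x=s^{\varepsilon\phi}$ and $s=(s_1,s_2,s_3)$ free from $\mathcal{C}=\mathcal{A}*\mathcal{B}$. By Proposition \ref{Equiv}, $x\sim_Ds$.

Consider the skew-adjoint polynomials
\begin{equation*}
h=[X_1,a_1]+[X_2,a_2],\qquad h'=[X_3,b],
\end{equation*}
and their Cayley transforms
\begin{equation*}
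u_t=2(\un-th)^{-1}-\un,\qquad v_t=2(\un-th')^{-1}-\un.
\end{equation*}
Evaluated at $x$ or at $s$, these power series converge for $|t|$ less than some $t_0>0$. For real $t$ they are unitary, with adjoints $u_{-t}$ and $v_{-t}$. In both cases, we get a coupling
\begin{equation}\label{Coupling}
\alpha\mapsto u_t\alpha u_{-t}\quad(\alpha\in\mathcal{A}),\qquad \beta\mapsto v_t\beta v_{-t}\quad(\beta\in\mathcal{B}).
\end{equation}
At $s$ it is free, because its two ranges lie in the free algebras $W^{\star}(\mathcal{A},s_1,s_2)$ and $W^{\star}(\mathcal{B},s_3)$. The second lemma shows that it is not free at $x$.

\begin{lem}\label{NonFree}
In the coupling \eqref{Coupling} evaluated at $x$, every alternating product of fewer than $2m$ centred elements has trace zero. On the other hand, for $j_1,\dots,j_m\in\{1,2\}$, the product $W_t=\prod_{l=1}^m(u_ta_{j_l}u_{-t})(v_tbv_{-t})$ satisfies
\begin{equation*}
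\tau[W_t(x)]=\varepsilon\,\psi[X_{j_1}\cdots X_{j_m}]\,(4t)^{2m}+O(t^{2m+1}),\qquad t\to0.
\end{equation*}
\end{lem}
\begin{proof}
At $s$, all these traces vanish. To compare $x$ with $s$, expand in powers of $t$. The coefficient of $t^k$ is a sum of monomials $c_0X_{i_1}c_1\cdots X_{i_k}c_k$ with $c_l\in\mathcal{C}$. By \cite{NS}, Theorem 14.4,
\begin{equation}\label{Krew}
\tau(c_0x_{i_1}c_1\cdots x_{i_k}c_k)=\sum_{\pi\in NC(k)}\kappa_\pi(x_{i_1},\dots,x_{i_k})\,\tau_{K(\pi)}(c_1,\dots,c_{k-1},c_kc_0),
\end{equation}
where $K(\pi)$ is the Kreweras complement. The same formula holds for $s$. A partition contributes differently for $x$ and for $s$ only if one of its blocks spells a word of $\phi$. A factor $u_t\alpha u_{-t}$ contains only the letters $X_1,X_2$, and a factor $v_t\beta v_{-t}$ only the letter $X_3$. Since the words of $\phi$ alternate, such a block meets $2m$ different factors. This proves the first claim.

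It also shows that $\tau[W_t(x)]=O(t^{2m})$. Moreover, the coefficient of $t^{2m}$ comes only from the one-block partition, and from monomials in which each of the $2m$ factors supplies exactly one letter. Such a monomial contributes
\begin{equation*}
\varepsilon\,\phi[X_{i_1}\cdots X_{i_{2m}}]\,\tau(c_1)\cdots\tau(c_{2m-1})\tau(c_{2m}c_0).
\end{equation*}
Each of $c_1,\dots,c_{2m-1},c_{2m}c_0$ is a product of one element of $\mathcal{A}$ and one element of $\mathcal{B}$, so its trace factorises. Hence a term $c'X_jc''$ supplied by a factor enters with the weight $\tau(c')\tau(c'')$. Now the coefficient of $t$ in $u_t\alpha u_{-t}$ is
\begin{equation*}
2[h,\alpha]=2\sum_{j=1}^2\big(X_ja_j\alpha-a_jX_j\alpha-\alpha X_ja_j+\alpha a_jX_j\big),
\end{equation*}
so the total weight of the letter $X_j$ is $4\tau(\alpha a_j)$. For $\alpha=a_{j_l}$, this is $4$ if $j=j_l$ and $0$ otherwise. Likewise, $X_3$ has weight $4$ in $v_tbv_{-t}$. Since $\phi[X_{j_1}X_3\cdots X_{j_m}X_3]=\psi[X_{j_1}\cdots X_{j_m}]$, the lemma follows.
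\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Part (i) follows from \eqref{DH}, as explained in the introduction. For (ii), we may assume that $\dim\mathcal{A}\geq3$, and we perform the above construction with $D=45d^3$.

Let $F$ be a polynomial of complexity at most $d$, and let $F_t$ be obtained by applying \eqref{Coupling} entrywise to each of its factors. We count sizes as in Corollary \ref{Lin}, with $p=d$. Each of $u_{\pm t},v_{\pm t}$ involves at most ten affine matrices and one inversion, so it has size at most $21d$. Each conjugated factor has size at most $44d$, and $(\un-zF_t)^{-1}$ has size at most $44d^3+d\leq D$. By Corollary \ref{Lin},
\begin{equation*}
E[F_t(x)^k]=E[F_t(s)^k],\qquad k\geq0,
\end{equation*}
as formal series in $t$, and therefore for all $|t|<t_0$. Note that $t_0$ depends neither on $F$ nor on $k$. When $F$ is self-adjoint and $t$ is real, $F_t(x)$ thus has the spectral distribution of $F_t(s)$, which is that of $F$ in the free product. Since $\psi\neq0$, Lemma \ref{NonFree} shows that the coupling at $x$ is not free for small $t\neq0$.

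Convexity follows by taking weighted direct sums of couplings. Finally, apply the construction to polynomials $\psi$ of degrees $m_1<m_2<\cdots$. By Lemma \ref{NonFree}, the $l$-th joint distribution first differs from the free one on alternating centred products of length $2m_l$. These differences are therefore linearly independent.
\end{proof}

In particular, for $d=3$, the sums, the commutators $i(\alpha\beta-\beta\alpha)$, the products $\alpha\beta\alpha$ and the polynomials $\alpha+\beta\alpha\beta$ studied in \cite{DH} have their free distributions for all self-adjoint $\alpha\in\mathcal{A}$, $\beta\in\mathcal{B}$. By (i), every projection of $\mathcal{A}$ is then free from every projection of $\mathcal{B}$, although the two algebras are not free. We also obtain the statement announced in the introduction.

\begin{cor}\label{Marg}
Let $n\geq2$, and let $y_1,\dots,y_n$ be free self-adjoint elements, none of them scalar. The following are equivalent:
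\begin{itemize}
\item[(a)] for some $k\geq1$, every tuple $y'$ such that $\mu_{f(y')}=\mu_{f(y)}$ for all self-adjoint $f\in\mathcal{P}$ of degree at most $k$ is free;
\item[(b)] $n=2$, and the spectra of $y_1$ and $y_2$ both have two points.
\end{itemize}
\end{cor}
\begin{proof}
Under (b), $y_1$ and $y_2$ are affine functions of projections, and Theorem \ref{Main}(i) gives (a) with $k=1$. Otherwise, apply Theorem \ref{Main}(ii) to $\mathcal{A}=W^{\star}(y_1,\dots,y_{n-1})$ and $\mathcal{B}=W^{\star}(y_n)$, with $d=1+n+\dots+n^k$.
\end{proof}

Thus no test of bounded degree recognises the freeness of three non trivial projections. The next corollary shows that the obstruction occurs for actual matrices.

\begin{cor}\label{Mat}
Let $A_N,B_N$ be $N\times N$ Hermitian matrices, bounded in norm, whose empirical spectral distributions converge to $\nu_1,\nu_2$. Assume that neither limit is a Dirac mass and that they are not both supported on two points. Then, for every $k$, there are unitary matrices $U_N$ such that $(A_N,U_NB_NU_N^{\star})$ converges in joint distribution to a non free pair, while every self-adjoint polynomial of degree at most $k$ in these matrices has the limiting spectral distribution predicted by freeness.
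\end{cor}
\begin{proof}
Let $y_1,y_2$ be free with distributions $\nu_1,\nu_2$. By symmetry, we may assume that $\mathcal{A}=W^{\star}(y_1)$ has dimension at least three. Take the coupling used for Corollary \ref{Marg}, with $\varepsilon$ small enough for Proposition \ref{Factor}. We can then realise $x$ in $W^{\star}(s)$, so that $h(x)$ and $h'(x)$ belong to $W^{\star}(y_1,y_2,s)$.

Let $\Omega_N$ be a Haar unitary matrix and $G_N$ a triple of GUE matrices, all independent. By asymptotic freeness (\cite{Voi1}; see \cite{HP} for the almost sure version), we can fix a realisation for which $(A_N,\Omega_NB_N\Omega_N^{\star},G_N)$ is bounded and converges in distribution to $(y_1,y_2,s)$. By Kaplansky's theorem, $h(x)$ and $h'(x)$ are $L^2$-limits of bounded sequences of skew-adjoint polynomials in $(y_1,y_2,s)$. Evaluate these polynomials at the matrices, truncate their spectra at a fixed level, and move along the sequences slowly as $N$ grows. This gives bounded skew-Hermitian matrices $H_N,H_N'$ such that $(A_N,\Omega_NB_N\Omega_N^{\star},H_N,H_N')$ converges to $(y_1,y_2,h(x),h'(x))$. If $u_N,v_N$ are the corresponding Cayley transforms, then $U_N=u_N^{\star}v_N\Omega_N$ has the required properties.
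\end{proof}

\begin{rem}
Let $G=G_1*G_2$ be a free product of non trivial groups, not both of order two, and let $K\subset G$ be finite. Applying Theorem \ref{Main} to $L(G_1)$ and $L(G_2)$, we get a normalised positive definite class function on $G$, different from the regular one, for which every self-adjoint element of $\C[G]$ supported in $K$ has its regular spectral distribution. So the non negativity assumption in the example of the introduction cannot be dropped.
\end{rem}

\section{Generic distributions and pencils of size three}
A joint distribution is \emph{$d$-rigid} if every tuple which is $d$-isospectral to it has that joint distribution. By Corollaries \ref{Lin} and \ref{Marg}, together with Theorem \ref{Main}, a free tuple of $n\geq2$ non scalar variables is $d$-rigid for no $d$, unless it consists of affine functions of two projections. We now show that most tuples behave differently. Let $\mathcal{T}_n$ be the set of joint distributions of $n$-tuples of self-adjoint contractions. It is compact and metrisable for the convergence of moments.

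\begin{teo}\label{Generic}
Let $n\geq2$.
\begin{itemize}
\item[(i)] For every $N$, the joint distribution of Lebesgue almost every $n$-tuple of $N\times N$ Hermitian matrices is $3$-rigid.
\item[(ii)] The $3$-rigid distributions form a dense $G_\delta$ subset of $\mathcal{T}_n$.
\item[(iii)] The $2$-rigid distributions form a nowhere dense subset of $\mathcal{T}_2$.
\end{itemize}
\end{teo}

Suppose that $x_1$ has finite spectrum, with spectral projections $\Pi_\lambda$. An \emph{edge} from $\lambda$ to $\lambda'$ is a triple $e=(\lambda,j,\lambda')$, where $\lambda,\lambda'$ are eigenvalues of $x_1$ and $2\leq j\leq n$. We set $x_e=\Pi_\lambda x_j\Pi_{\lambda'}$. If $y\sim_3x$, then $y_1$ has the same distribution as $x_1$. We define $y_e$ in the same way, and we use the same letter $\Pi_\lambda$ for the spectral projections of $y_1$.

\begin{lem}\label{Edges}
Let $y\sim_3x$, where $x_1$ has finite spectrum. Let $\lambda_1,\lambda_2,\lambda_3$ be eigenvalues of $x_1$, not necessarily distinct, and consider edges
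\begin{equation*}
e:\lambda_1\to\lambda_2,\qquad f:\lambda_2\to\lambda_3,\qquad g:\lambda_1\to\lambda_3,\qquad \ell:\lambda_3\to\lambda_3.
\end{equation*}
Then $\|y_e\|_2=\|x_e\|_2$ and $\tau(y_ey_fy_g^{\star})=\tau(x_ex_fx_g^{\star})$. Moreover, for $c\in\C$, each of the relations
\begin{equation}\label{Rel}
x_ex_e^{\star}=c\,\Pi_{\lambda_1},\qquad x_ex_f=c\,x_g,\qquad x_ex_f=c\,x_gx_\ell
\end{equation}
holds for $y$ whenever it holds for $x$.
\end{lem}
\begin{proof}
Let $Z=\operatorname{diag}(z_1,z_2,z_3)$ and $L=\sum_{j\geq2}A_j\otimes x_j$, with $A_j\in M_3(\C)$. Write $x_1$ for $1\otimes x_1$, and set $G=(Z-x_1)^{-1}$. For large $|z_a|$ and small $t$, Proposition \ref{Equiv}(d) shows that
\begin{equation*}
\sum_{k\geq1}\frac1k\Tr E\big[(Z^{-1}(x_1+tL))^k\big]
\end{equation*}
is unchanged when $x$ is replaced by $y$. Its derivative in $t$ is $\sum_{k\geq1}t^{k-1}\Tr E[(GL)^k]$. So the rational functions $\Tr E[(GL)^k]$ of $z_1,z_2,z_3$ are unchanged too. Put $z_a=\lambda_a+\zeta$, multiply by $\zeta^k$ and let $\zeta\to0$. We find that
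\begin{equation*}
\sum_{a_1,\dots,a_k}\ \sum_{j_1,\dots,j_k}(A_{j_1})_{a_1a_2}\cdots(A_{j_k})_{a_ka_1}\,\tau\big(\Pi_{\lambda_{a_1}}x_{j_1}\cdots\Pi_{\lambda_{a_k}}x_{j_k}\big)
\end{equation*}
is the same polynomial in the entries of the $A_j$ for $x$ and for $y$. The coefficient of a monomial collects the closed walks on $\{1,2,3\}$ with prescribed labelled steps. Each of the walks
\begin{gather*}
1\to2\to1,\qquad1\to2\to3\to1,\\
1\to2\to3\to2\to1,\qquad1\to2\to3\to3\to1
\end{gather*}
is determined by its steps up to rotation. Hence the traces
\begin{equation*}
\tau(x_ex_e^{\star}),\qquad\tau(x_ex_fx_g^{\star}),\qquad\tau(x_ex_fx_f^{\star}x_e^{\star}),\qquad\tau(x_ex_fx_\ell^{\star}x_g^{\star})
\end{equation*}
are the same for $x$ and $y$, for all choices of eigenvalues and edges. For each relation in \eqref{Rel}, the squared $L^2$-norm of the difference of the two sides is a combination of such traces and of $\tau(\Pi_{\lambda_1})$. We conclude by faithfulness of $\tau$.
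\end{proof}

\begin{proof}[Proof of Theorem \ref{Generic}]
(i) For almost every tuple $x$, the eigenvalues $\lambda_1,\dots,\lambda_N$ of $x_1$ are distinct and, in an eigenbasis of $x_1$, all the entries $(x_2)_{1k}$ are non zero. Let $y\sim_3x$ and set $w_k=y_{(\lambda_1,2,\lambda_k)}/(x_2)_{1k}$. By Lemma \ref{Edges},
\begin{equation*}
w_kw_k^{\star}=\Pi_{\lambda_1},\qquad w_k^{\star}w_k=\Pi_{\lambda_k},\qquad w_k\,y_{(\lambda_k,j,\lambda_l)}=(x_j)_{kl}\,w_l.
\end{equation*}
So the elements $w_k^{\star}w_l$ form a unital system of matrix units, and $y_j=\sum_{k,l}(x_j)_{kl}w_k^{\star}w_l$ for all $j$. Thus $y$ has the joint distribution of $x$.

(ii) For a word $w$ and $\theta>0$, let $\mathcal{F}_{w,\theta}$ be the set of $\mu\in\mathcal{T}_n$ for which some $\nu\sim_3\mu$ satisfies $|\nu(w)-\mu(w)|\geq\theta$. Such a $\nu$ lies in the compact set $\mathcal{T}_n$, and $\sim_3$ is a closed relation, so $\mathcal{F}_{w,\theta}$ is closed. By Baire's theorem, it suffices to show that every non empty open set $\mathcal{U}\subset\mathcal{T}_n$ contains a point outside $\mathcal{F}_{w,\theta}$. We may assume that $w$ is not a power of $X_1$, since otherwise $\mathcal{F}_{w,\theta}$ is empty.

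Realise a point of $\mathcal{U}$ in a $\mathrm{II}_1$ factor and shrink the variables slightly. Approximate the first one in $L^2$ by a real combination of $N$ orthogonal projections of trace $1/N$. We get a tuple $x^0$ in some $M_N(\mathcal{N})$, with distribution in $\mathcal{U}$, such that $\|x^0_j\|<1$ and $x^0_1$ is a scalar diagonal matrix.

For each closed walk $\gamma=(k_0,j_1,k_1,\dots,j_m,k_m)$, where $1\leq m\leq|w|$, $1\leq k_i\leq N$, $k_m=k_0$ and $2\leq j_i\leq n$, introduce $m+1$ auxiliary indices $p_0,\dots,p_m$. Let $r$ be the total number of auxiliary indices. Let $x'\in M_{NK+r}(\mathcal{N})^n$ be the direct sum of $K$ copies of $x^0$ and of a zero block on the auxiliary indices. We fix $K$ so large that the distribution of $x'$ lies in $\mathcal{U}$.

The auxiliary rows will store the partial products along each walk. Given $\gamma$, set $\omega_0=\un$ and $\omega_i=\omega_{i-1}(x^0_{j_i})_{k_{i-1}k_i}$. Define a self-adjoint $H\in M_{NK+r}(\mathcal{N})$ by
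\begin{equation*}
H_{p_ip_l}=\un\ \ (i\neq l),\qquad H_{p_ik_i}=\omega_i,\qquad H_{p_ik_{i-1}}=\omega_{i-1}\ \ (i\geq1,\ k_{i-1}\neq k_i).
\end{equation*}
These formulas are imposed for every $\gamma$ and with the $k_i$ taken in each of the $K$ copies. The symmetric entries are given by self-adjointness, and all other entries vanish. Let $\Delta$ be a real scalar diagonal matrix with distinct entries, and set
\begin{equation*}
x=(x_1'+\varepsilon\Delta,\ x_2'+\varepsilon H,\ x_3',\dots,x_n').
\end{equation*}
For small $\varepsilon>0$, this is a tuple of contractions with distribution in $\mathcal{U}$. The diagonal entries of $x_1$ are then distinct, so we may identify its eigenvalues with the $NK+r$ indices.

Let $y\sim_3x$ and write $Y_{p,q}=\varepsilon^{-1}y_{(p,2,q)}$. Fix a walk $\gamma$ in one of the copies, with edges $e_i=(k_{i-1},j_i,k_i)$. We claim that
\begin{align*}
Y_{k_0,p_0}Y_{p_0,k_0}&=\Pi_{k_0},\\
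Y_{p_0,p_{i-1}}Y_{p_{i-1},p_i}&=Y_{p_0,p_i},&&2\leq i\leq m,\\
Y_{p_{i-1},p_i}Y_{p_i,k_i}&=Y_{p_{i-1},k_{i-1}}\,y_{e_i},&&1\leq i\leq m.
\end{align*}
These relations hold for $x$. The first two are of the form \eqref{Rel}, and so is the third when $k_{i-1}=k_i$. When $k_{i-1}\neq k_i$, the third follows from
\begin{equation*}
Y_{p_i,k_{i-1}}\,y_{e_i}=Y_{p_i,k_i},\qquad Y_{p_{i-1},p_i}Y_{p_i,k_{i-1}}=Y_{p_{i-1},k_{i-1}},
\end{equation*}
which hold for $x$ and are of the form \eqref{Rel}. The claim thus follows from Lemma \ref{Edges}. By induction, $Y_{p_0,p_i}Y_{p_i,k_i}=Y_{p_0,k_0}\,y_{e_1}\cdots y_{e_i}$ for $1\leq i\leq m$, whence
\begin{equation*}
y_{e_1}\cdots y_{e_m}=Y_{k_0,p_0}Y_{p_0,p_m}Y_{p_m,k_0}.
\end{equation*}
By Lemma \ref{Edges} again, the trace of the right-hand side is the same for $y$ and for $x$.

Finally, insert spectral projections of $y_1$ between the letters of $w(y)$. This writes $\tau[w(y)]$ as a combination of traces $\tau(y_{e_1}\cdots y_{e_m})$ along closed walks of length at most $|w|$. The coefficients are the same as for $x$ and have modulus at most one, and the number of terms does not depend on $\varepsilon$. A walk contained in one copy contributes equally for $x$ and $y$. Any other walk has an edge $e$ which joins two copies or meets an auxiliary index. For this edge, $\|y_e\|_2=\|x_e\|_2\leq\varepsilon\|H\|$, while the other factors are contractions. Hence $\tau[w(y)]-\tau[w(x)]=O(\varepsilon)$, uniformly in $y$. For small $\varepsilon$, the distribution of $x$ lies outside $\mathcal{F}_{w,\theta}$.

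(iii) For $\mu\in\mathcal{T}_2$, let $\mu^{\mathrm{op}}$ be the distribution of the same pair in the opposite algebra, so that $\mu^{\mathrm{op}}(w)=\mu(w^{\star})$ for every word $w$. Two Hermitian $2\times2$ matrices are simultaneously unitarily equivalent to real symmetric ones, and therefore $\Tr w(A_1,A_2)=\Tr w^{\star}(A_1,A_2)$. By \eqref{Trace} and Proposition \ref{Equiv}, $\mu\sim_2\mu^{\mathrm{op}}$. So every $2$-rigid distribution belongs to the closed set $\{\mu=\mu^{\mathrm{op}}\}$.

Let $\nu$ be the distribution of a pair of $3\times3$ Hermitian contractions such that $x_1$ is diagonal with distinct entries and $(x_2)_{12}(x_2)_{23}(x_2)_{31}$ is not real. Then $\nu\neq\nu^{\mathrm{op}}$. If $\mu=\mu^{\mathrm{op}}$, the distribution $(1-t)\mu+t\nu$ differs from its opposite for all $0<t\leq1$. The closed set above thus has empty interior.
\end{proof}

\begin{rem}
We do not know whether size two suffices generically when $n\geq3$. Nor do we know whether, for every $d$, some tuple in the hyperfinite $\mathrm{II}_1$ factor is $d$-isospectral to a semicircular system. By Proposition \ref{Factor}, our small deformations are not of this kind.
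\end{rem}

\end{document}
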